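# Generalization Bounds for Mixture-of-Experts Transformers: A Disproof and a Short Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zoubeirou a Mayaki (2026) bounds the risk of least squares over Mixture-of-Experts (MoE) Transformers by an approximation term, an active-parameter term, and a routing term logarithmic in the number of experts. We show that **this theorem is false as stated, so it has no proof at full strength**. We then give a short, self-contained proof of a corrected theorem. When routing does not depend on the input, the claimed bound holds with a factor $1+\eta$ on the approximation term, and this factor cannot be removed. For learned top-$k$ routing, we obtain a bound in terms of the total parameter count and the number of training inputs whose routing is nearly tied. We also give a short proof of the accompanying approximation rate for an explicit sparse partition of unity.

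## 1 Introduction

An MoE Transformer with $L_T$ blocks and $\ell$ tokens stores $M$ experts per block and evaluates $k$ of them on each token. Its cost is set by an *active* parameter count $N_{\rm act}$, which can be far below the *total* count $N_{\rm tot}$.

Zoubeirou a Mayaki (2026), henceforth ZM, asserts that $N_{\rm act}$ also governs sample complexity. For a class that approximates every Hölder target within $\varepsilon$, [ZM, Theorem 3.4] claims that an empirical risk minimizer (ERM) satisfies

$$
\mathbb E\|\hat T_n-f\|_{L^2(Q)}^2\le\varepsilon^2+\tilde O\!\left(\frac{N_{\rm act}+L_T\ell k\log(eM/k)}{n}\right).\tag{$\star$}
$$

Here $\tilde O$ hides a polylogarithm of $n$, $N_{\rm act}$, $L_T\ell k$, $M/k$ and the bounds on weights, inputs and outputs.

The obstruction is a lookup table. A router can send each of $M$ inputs to its own expert, and each expert can store one arbitrary value. This network has bounded $N_{\rm act}$, yet learning it takes order $M$ samples. The argument in ZM breaks in its Appendix D.3, where the class is written as a union over fixed routing patterns. That union contains only networks that route all inputs alike.

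Our contributions are:

- **A disproof of $(\star)$.** It fails with one block, one token, an affine router and noiseless labels. No other estimator satisfies it either.
- **A short proof of a corrected bound.** The proof uses one exponential moment and one Lipschitz estimate. It needs no symmetrization, Rademacher complexity or combinatorial dimension, and it cites no learning-theoretic result.
- **Approximation and scaling in the number of experts.** Constant experts suffice at every smoothness level, and they recover the data exponent $2\beta/(2\beta+d)$.

## 2 Related Work

**Total versus active parameters.** The closest work is Ghosh, Nguyen and Rinaldo (2026). For one MoE layer with fixed design and Gaussian noise, they prove nearly matching upper and lower bounds that are linear in the number of experts. The conclusion that sparsity does not save samples is theirs. Their upper bound uses offset complexities and, following Zhao et al. (2024), counts routing patterns through the Natarajan dimension. We treat deep Transformers under random design and replace that count by an observable margin.

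VC lower bounds linear in $M$ appear in Jiang (2000) and Rushing (2024). He et al. (2026) study constant experts and show that top-$k$ classes can have infinite sup-norm covering numbers. Our example with a charged router uses the same tradeoff as the memorization result of Jelassi et al. (2024).

**Least squares.** The exponential-moment argument goes back at least to Barron (1991). Paying for training points of small margin is the idea behind margin bounds such as Bartlett's (1998). Gridding the weights of a Transformer follows Havrilla and Liao (2024) and ZM. Our lower bounds adapt the classical bump construction (Stone, 1982) and the known suboptimality of ERM over nonconvex classes (Lee et al., 1998; Lecué and Mendelson, 2010).

**Approximation.** Piecewise Taylor approximation by experts is standard (Mendes and Jiang, 2011). We place the monomials in the gates, much as in the Bernstein form of a polynomial. A risk bound of the form in Section 4 appears in *Anchor-MoE* (2025).

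## 3 MoE Model, Approximation and Generalization

The samples $(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i\sim Q$ and $|y_i|\le R$, where $R\ge1$. The target is $f(x)=\mathbb E[y\mid x]$. This includes the noiseless labels used in ZM's proof. We write $\|\cdot\|$ for the $L^2(Q)$ norm and call $\mathbb E\|\hat T_n-f\|^2$ the *risk*. As in ZM, an ERM is any measurable choice of a minimizer of the empirical squared loss.

**Definition 3.1 (MoE Transformer).** A fixed embedding maps $x$ to $H\in[-M_0,M_0]^{\ell\times d_{\rm emb}}$. Block $j\le L_T$ computes

$$
\tilde H=H+\mathrm{MHA}_j(H),\qquad
h_t=\tilde h_t+\sum_{m\in S_{j,t}}g_{j,m}(\tilde h_t)\,E_{j,m}(\tilde h_t),\qquad |S_{j,t}|=k,
$$

and a fixed linear readout gives $T(x)$. Here MHA is multi-head softmax attention, with $\Pi_{\rm attn}=4d_{\rm emb}^2$ parameters. Each expert is a ReLU MLP of depth $L_{\rm FFN}$ and width $w_{\rm FFN}$, with $\Pi_{\rm exp}$ parameters.

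Each expert has a router logit, given by an affine map or by a ReLU MLP no larger than the expert. The gates $g_{j,m}$ are the softmax of the selected logits. All weights lie in $[-\kappa,\kappa]$.

The family $(S_{j,t})$ is the *routing pattern*. Routing is *top-$k$* if $S_{j,t}$ indexes the $k$ largest logits, with ties broken by index. It is *static* if each network uses one pattern for all inputs. A *class* is any set of networks with a common architecture and with $|T|\le R$.

Put

$$
N_{\rm act}=L_T(\Pi_{\rm attn}+k\Pi_{\rm exp}),\qquad N_{\rm tot}=L_T(\Pi_{\rm attn}+M\Pi_{\rm exp}).
$$

As in [ZM, Appendix D.2 and Table 3], these counts omit the router. With the router, a network has at most $2N_{\rm tot}$ parameters.

Several proofs use *constant experts*. Embed $x$ as the token $(x,0,0)$ and read out the difference of the last two coordinates. Set the attention weights to zero. Give expert $m$ zero weights except for the output bias $(0,c_m^+,c_m^-)$, where $c_m^\pm=\max(\pm c_m,0)$. Set any further blocks to zero and ignore any further tokens. The network then computes

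$$
T_c(x)=\sum_{m=1}^M g_m(x)\,c_m.\tag{1}
$$

### 3.1 Approximation of Hölder Targets

Let $\mathcal M\subset\mathbb R^D$ be a compact $d$-dimensional manifold, covered by fixed bi-Lipschitz charts $\psi_1,\dots,\psi_A:[0,1]^d\to\mathcal M$. Put $s=\lceil\beta\rceil-1$ and $K=\binom{s+d}{d}$. We write $\|f\|_{C^\beta}\le B$ if the derivatives of each $f\circ\psi_a$ up to order $s$ are bounded by $B$, and those of order $s$ are $(\beta-s)$-Hölder with constant $B$.

**Theorem 3.2.** *For each $M$ there is a partition of unity $(g_m)_{m\le M}$ on $\mathcal M$, with at most $K$ nonzero terms at each point, that has the following property. Whenever $\|f\|_{C^\beta}\le B$, some $c$ with $|c_m|\le(K+1)B$ satisfies*

$$
\|T_c-f\|_\infty^2\le C M^{-2\beta/d},\qquad C=C(B,\beta,d,A).
$$

*Hence, if $k\ge K$, if $\kappa,R\ge(K+1)B$, and if the router can implement this partition as its gates, then*

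$$
\inf_T\|T-f\|_\infty^2\le C\,[L_T(\Pi_{\rm attn}+\Pi_{\rm exp})]^{2\beta/d}\min\{N_{\rm act}^{-2\beta/d},M^{-2\beta/d}\}.
$$

**Remark 3.3.** The last display is the conclusion of [ZM, Theorem 3.2], whose constant is also polynomial in the architecture. ZM likewise chooses a partition and assumes that the router realizes it. Our partition is piecewise polynomial in the charts, and our threshold on $k$ depends on $\beta$ as well as $d$.

The choice of partition matters. On $[0,1]$, take $L_T=\ell=1$, an affine embedding, experts of fixed size and hat-function gates. Every network is then piecewise quadratic with $O(M)$ pieces. Its error on $x^3$ is at least of order $M^{-3}$, so the rate fails for $\beta>3$.

*Proof sketch.* The gates carry the local monomials and the experts carry the Taylor coefficients. Appendix C has the proof.

### 3.2 Failure of the Active-Parameter Bound

We read the hypothesis of $(\star)$ over a ball $\|f\|_{C^\beta}\le B$, as ZM's proof does. Without a norm bound, no class of bounded networks satisfies it.

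**Theorem 3.4.** *The bound $(\star)$ is false. In each example below the labels are noiseless, $B=L_T=\ell=k=1$, and the router is affine.*

**(a) Linear dependence on $M$.** *Fix any $\mathcal M$ and $\beta$. For $2\le M\le2n$ there are a class with $N_{\rm act}=O(1)$ and $\kappa=R=1$, and a distribution $Q$, such that $\varepsilon=0$ and some ERM has risk at least $(M-1)/(4n)$ at $f=0$. For $M=2n$ this is at least $1/4$, while $(\star)$ gives $\tilde O(1/n)$.*

**(b) Every estimator fails.** *Let $Q$ be uniform on $[0,1]^d$, with $2\beta<d$. There are classes with $N_{\rm act}=O(1)$ for which $(\star)$ gives $\mathrm{polylog}(n)/n$. Yet every estimator has risk $\Omega(n^{-2\beta/d})$ at some $f$ in the ball.*

**(c) Counting the router does not help.** *For $d=1$ and $\beta=1/8$, every estimator violates $(\star)$ even if $N_{\rm act}$ includes all router parameters.*

**(d) The coefficient of $\varepsilon^2$ cannot be one.** *For one fixed architecture with $M=1$ and all large $n$, there is a class over which every ERM has risk at least $\varepsilon^2+1/(2\sqrt n)$ at $f=0$.*

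*Proof sketch.* Parts (a)–(c) route each input to its nearest anchor point. Part (d) uses networks whose risks are too close to distinguish from $n$ samples. Appendix A has the proofs.

### 3.3 Corrected Generalization Bound

The *margin* of a top-$k$ network at $x$ is the least gap between a selected and an unselected logit, over all blocks and tokens. It is $+\infty$ if $k=M$. Let $\hat n_\gamma$ be the number of training inputs at which $\hat T_n$ has margin at most $\gamma$. Put

$$
L=L_TL_{\rm FFN},\qquad W=\kappa+M_0+\ell+k+d_{\rm emb}+w_{\rm FFN}.
$$

**Theorem 3.5.** *Suppose the class $\mathcal T$ contains a network with $\|T-f\|\le\varepsilon$. For every ERM $\hat T_n$ and every $\eta\in(0,1]$,*

$$
\mathbb E\|\hat T_n-f\|^2\le(1+\eta)\,\varepsilon^2+\frac{CR^2}{\eta}\cdot\frac{\mathcal C}{n},
$$

*where $C$ is an absolute constant and $\mathcal C$ is as follows.*

**(a)** *For static routing,*

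$$\mathcal C=L^2\ell N_{\rm act}\log(Wn)+L_T\ell k\log(eM/k).$$

**(b)** *For top-$k$ routing and any $\gamma\in(0,1]$,*

$$\mathcal C=L^2N_{\rm tot}\log(Wn/\gamma)+\mathbb E\,\hat n_\gamma.$$

**(c)** *For top-$k$ routing with weights in a fixed set of $2^b$ values, where $b\ge1$,*

$$\mathcal C=bN_{\rm tot}.$$

**Remark 3.6.** Part (a) is $(\star)$, up to the factor $1+\eta$, for the networks that ZM's union bound covers. The factor $L^2\ell$ lies within the polynomial constants of [ZM, Lemma 3.7].

Part (b) is sharp in $M$ up to a logarithm. In Theorem 3.4(a), take anchors at mutual distance $\Omega(1/M)$. The margins are then $\Omega(M^{-2})$, so (b) gives $O(M\log(nM)/n)$.

*Proof sketch.* Replace each network by a proxy from a finite grid. Where rounding the weights could change the routing, the proxy abstains and takes a worst-case loss. Appendix B gives the proof, using the next two lemmas.

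**Lemma 3.7 (Proxies).** *Let $\mathcal T$ be any set of functions bounded by $R$ that contains one with $\|T-f\|\le\varepsilon$. Let $\mathcal G$ be a finite set of functions bounded by $3R$. Suppose each $T\in\mathcal T$ is assigned a proxy $G\in\mathcal G$ such that, at each $x$, either $|G(x)-T(x)|\le1/n$ or $G(x)=3R$. In the second case, say that $G$ abstains. If the proxy of an ERM $\hat T_n$ abstains on $\hat a$ training inputs, then for $\eta\in(0,1]$,*

$$
\mathbb E\|\hat T_n-f\|^2\le(1+\eta)\varepsilon^2+\frac{144R^2}{\eta n}\bigl(1+\log|\mathcal G|+\mathbb E\hat a\bigr).
$$

**Lemma 3.8 (Stability).** *Fix an input and impose a routing pattern. The output and all router logits are $\Lambda$-Lipschitz functions of the weights in the sup norm, with $\Lambda=W^{O(L^2)}$.*

**Scope of the counterexamples.** In Theorem 3.4(a), (b) and (d), all depths and widths are fixed. Letting the constant in $(\star)$ depend on them therefore does not help. Parts (a) and (b) persist when the class or the router family is enlarged. They extend to any fixed $k$ by repeating each expert $k$ times. If manifolds with boundary are excluded, regard the cube as a flat piece of a smooth closed hypersurface, which changes only constants.

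## 4 Neural Scaling Laws

**Corollary 4.1.** *Let $\|f\|_{C^\beta}\le B$ and $R\ge(K+1)B$, and let $Q$ be supported on $\mathcal M$. Fix the gates of Theorem 3.2 and fit the constants $|c_m|\le(K+1)B$ by least squares. Then*

$$
\mathbb E\|\hat T_n-f\|^2\lesssim M^{-2\beta/d}+\frac{M\log(2n)}{n}.
$$

*Proof.* Round each $c_m$ toward zero to a multiple of $1/n$. This gives at most $(2Rn+1)^M$ proxies, none of which abstains. Apply Lemma 3.7 and Theorem 3.2. ∎

**Data scaling.** Taking $M\asymp n^{d/(2\beta+d)}$ gives risk $\tilde O(n^{-2\beta/(2\beta+d)})$. The data exponent in ZM is thus attained.

**Model scaling.** If the experts have fixed size and $k\asymp M$, then $N_{\rm act}\asymp M$. In this regime Corollary 4.1 takes the form of [ZM, Corollary 3.5].

**Compute scaling.** One may instead keep $k=K$, so that $N_{\rm act}$ stays bounded. ZM measures compute by $nN_{\rm act}$, with no charge for routing. In that model the error decays with compute exponent $2\beta/(2\beta+d)$, which exceeds the exponent $\beta/(\beta+d)$ derived there.

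## 5 Discussion and Limitations

The proof of Theorem 3.5 makes three savings.

- Lemma 3.8 replaces ZM's five stability lemmas.
- Lemma 3.7 gives the rate $1/n$ directly. ZM uses symmetrization to obtain a square-root rate and then applies $\sqrt u\le u+1/4$, which leaves an additive constant.
- Abstention handles discontinuous routing without counting routing patterns on the sample.

**Limitations and open questions.** The quantity $\hat n_\gamma$ can be read off a trained network, and a polynomially small $\gamma$ costs only a logarithm. We do not bound $\hat n_\gamma$ in advance. An argument using only Lipschitz continuity needs some such term, since Ghosh et al. (2026) exhibit a one-parameter Lipschitz gate whose top-1 class is not learnable. We leave open whether the term can be dropped for deep softmax Transformers with real weights. Theorem 3.2 and Corollary 4.1 assume an idealized router, as ZM does. Theorems 3.4 and 3.5 do not.

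## 6 Conclusion

The active parameter count controls estimation error when routing is static. Once routing depends on the input, the worst-case error grows linearly in the number of experts. A single finite-class argument gives upper bounds in both settings.

## A Proof of Theorem 3.4

Take $M_0\ge1$ with $\mathcal M\subset[-M_0,M_0]^D$. Given distinct anchors $z_1,\dots,z_M\in\mathcal M$, give expert $m$ the logit

$$
\frac{2z_m\cdot x-|z_m|^2}{2DM_0^2}=\frac{|x|^2-|x-z_m|^2}{2DM_0^2}.
$$

This is affine with coefficients in $[-1,1]$, and top-1 routing selects the nearest anchor. So the network (1) equals $c_m$ on the Voronoi cell of $z_m$. The class $\{T_c:c\in[-1,1]^M\}$ has $\kappa=R=1$, and its $N_{\rm act}$ depends only on $D$.

**(a)** Let $Q$ put mass $1/(2n)$ on each of $z_1,\dots,z_{M-1}$ and the remaining mass on $z_M$. Every $f$ with $|f|\le1$ agrees $Q$-almost everywhere with some $T_c$, so $\varepsilon=0$.

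Set $c_m$ to the observed label if $z_m$ was sampled, and to $1$ otherwise. This rule has zero training loss, so it is an ERM. At $f=0$ its risk is at least

$$
\frac{M-1}{2n}\Bigl(1-\frac1{2n}\Bigr)^n\ge\frac{M-1}{4n}.
$$

The same class refutes the covering bound [ZM, Lemma 3.7], because the $2^M$ networks with $c\in\{\pm1\}^M$ are at mutual sup-distance $2$.

**(b)** Put $\beta'=\min(\beta,1)$ and $q=\lceil2n^{1/\beta'}\rceil$. Take as anchors the centres of the $M=q^d$ grid cubes of side $1/q$. The choice $c_m=f(z_m)$ gives $\varepsilon=O(q^{-\beta'})=O(1/n)$. Since $\log M=O(\log n)$, the right side of $(\star)$ is $\mathrm{polylog}(n)/n$.

At $f=0$, the ERM that outputs $1$ on every unsampled cube already has risk at least $1/2$. So $(\star)$ fails even with $Q$ and $f$ fixed.

For an arbitrary estimator, fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ and put $p=\lceil(2n)^{1/d}\rceil$. For signs $\omega_\nu=\pm1$, define

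$$
f_\omega(x)=a\,p^{-\beta}\sum_{\nu\in\{0,\dots,p-1\}^d}\omega_\nu\,\phi(px-\nu).
$$

The bumps have disjoint supports, so derivatives of order $r\le s+1$ are $O(ap^{r-\beta})$. Over a distance $h$, those of order $s$ therefore change by

$$
O\bigl(ap^{s-\beta}\min\{1,ph\}\bigr)=O(ah^{\beta-s}).
$$

Thus $\|f_\omega\|_{C^\beta}\le1$ for a small constant $a>0$ independent of $n$.

Draw the signs independently and uniformly. At least half of the $p^d$ cubes contain no sample point, and their signs remain uniform given the data. On each such cube, any estimator has expected integrated squared error at least $a^2p^{-2\beta-d}\int\phi^2$. Some $f_\omega$ therefore has risk at least

$$
\tfrac12a^2p^{-2\beta}\int\phi^2=\Omega(n^{-2\beta/d}).
$$

**(c)** Let $Q$ be uniform on $[0,1]$, and route $M$ equal intervals to $M$ experts as above. Let each expert interpolate $f$ linearly on its interval at spacing $M^{-2}$, and be constant on either side. This takes $M+1$ hidden ReLUs with weights at most $4M^2$. Hence $N_{\rm act}=O(M)$ with the router included, and

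$$
\varepsilon^2\le M^{-4\beta}=M^{-1/2}.
$$

For $n=\lceil M^{3/2}\rceil$, the right side of $(\star)$ is $\tilde O(M^{-1/2})$. The lower bound in (b) is $\Omega(n^{-1/4})=\Omega(M^{-3/8})$, which is larger for large $M$.

**(d)** Let $Q$ be uniform on $\{0,1\}\subset[0,1]$, and put $\delta=n^{-1/2}\le1/2$. Take the four affine functions with

$$
(T(0),T(1))=(\pm2,\,0)\quad\text{or}\quad(0,\,\pm(2+2\delta)).
$$

A single expert of fixed size realizes each of them with $\kappa=R=3$.

We claim that $\varepsilon^2=2+2\delta^2$ is admissible. By symmetry, suppose $(f(0),f(1))=(u,v)\in[0,1]^2$. If $v\le u+2\delta$, then

$$
(2-u)^2+v^2\le4+4\delta^2-u(4-2u-4\delta)\le4+4\delta^2.
$$

Otherwise $u^2+(2+2\delta-v)^2\le u^2+(2-u)^2\le4$. Halving these bounds proves the claim.

At $f=0$, the first pair of functions has squared error $2$, and the second has at least $2+4\delta$. Let $n_0$ and $n_1$ count the samples at $0$ and $1$. Every ERM picks from the second pair when $(1+\delta)^2n_1<n_0$, that is, when

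$$
\frac{n_0-n_1}{\sqrt n}>(2+\delta)\frac{n_1}{n}.
$$

The left side tends in law to a standard normal variable $Z$, and the right side tends in probability to $1$. Since $\mathbb P(Z>1)>0.15$, the risk for large $n$ is at least $2+0.6\,\delta\ge\varepsilon^2+\delta/2$. ∎

## B Proof of Theorem 3.5

### B.1 Proof of Lemma 3.7

Put $\lambda=\eta/(1+\eta)$ and $t=\lambda/(36R^2)$. For a function $G$, let

$$
\xi_G=(G(x)-y)^2-(f(x)-y)^2=(G(x)-f(x))(G(x)+f(x)-2y),
$$

and let $\Delta_n(G)$ be its sample mean. For $G\in\mathcal G$ we have

$$
\mathbb E\xi_G=\|G-f\|^2,\qquad \mathbb E\xi_G^2\le36R^2\|G-f\|^2,\qquad |t\xi_G|\le1.
$$

Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, it follows that $\mathbb Ee^{-t\xi_G}\le\exp(-t(1-\lambda)\|G-f\|^2)$. By independence,

$$
Z_G=tn\bigl[(1-\lambda)\|G-f\|^2-\Delta_n(G)\bigr]
$$

satisfies $\mathbb Ee^{Z_G}\le1$. Let $\hat G$ be the proxy of $\hat T_n$. Jensen's inequality gives

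$$
\mathbb EZ_{\hat G}\le\log\sum_{G\in\mathcal G}\mathbb Ee^{Z_G}\le\log|\mathcal G|.\tag{2}
$$

Where $\hat G$ abstains, $|\hat G-f|\ge2R\ge|\hat T_n-f|$ and $(\hat G-y)^2\le16R^2$. Elsewhere, replacing $\hat T_n$ by $\hat G$ changes either squared error by at most $6R/n$. Therefore

$$
\|\hat T_n-f\|^2\le\|\hat G-f\|^2+\frac{6R}{n},\qquad
\Delta_n(\hat G)\le\Delta_n(\hat T_n)+\frac{6R+16R^2\hat a}{n}.
$$

Because $\hat T_n$ minimizes $\Delta_n$ over $\mathcal T$, we have $\mathbb E\Delta_n(\hat T_n)\le\varepsilon^2$. Substituting into (2) gives

$$
(1-\lambda)\,\mathbb E\|\hat T_n-f\|^2\le\varepsilon^2+\frac{12R+16R^2\,\mathbb E\hat a}{n}+\frac{36R^2\log|\mathcal G|}{\lambda n}.
$$

Finally, $1/(1-\lambda)=1+\eta\le2$ and $1/\lambda\le2/\eta$. ∎

### B.2 Choice of proxies

In each case we construct proxies and apply Lemma 3.7.

**(a)** There are at most $\binom Mk^{L_T\ell}\le(eM/k)^{L_T\ell k}$ patterns. Each names at most $\ell k$ experts per block, so its output depends on at most $2\ell N_{\rm act}$ weights, logits included.

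Split the range of these weights into boxes of side at most $1/(n\Lambda)$. For each pair of a pattern and a box that occurs in $\mathcal T$, choose one member as the proxy for all members. By Lemma 3.8 it is within $1/n$ of each of them, so it never abstains. Moreover,

$$
\log|\mathcal G|\le L_T\ell k\log(eM/k)+2\ell N_{\rm act}\log\lceil2\kappa n\Lambda\rceil=O(\mathcal C).
$$

**(b)** Split the range of all weights into boxes of side at most $\gamma/(4n\Lambda)$. Write $\mu_\theta(x)$ for the margin at $x$ of the network with weights $\theta$. If $\theta$ and $\theta'$ share a box and $\mu_\theta(x)>\gamma/2$, then

$$
|T_\theta(x)-T_{\theta'}(x)|\le1/n,\qquad \mu_{\theta'}(x)\ge\mu_\theta(x)-\gamma/2.\tag{3}
$$

To see this, impose on $\theta'$ the pattern that $\theta$ uses at $x$. By Lemma 3.8 each logit moves by at most $\gamma/4$, so the imposed sets are still the top-$k$ sets. Block by block, the imposed run is therefore the true run of $\theta'$. Lemma 3.8 now gives both inequalities.

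In each box that meets $\mathcal T$, choose a member $\theta_0$ and set

$$
G(x)=\begin{cases}T_{\theta_0}(x)&\text{if }\mu_{\theta_0}(x)>\gamma/2,\\ 3R&\text{otherwise.}\end{cases}
$$

By the first inequality in (3), $G$ is a proxy for every member of the box. By the second, it does not abstain where any member has margin above $\gamma$. Hence $\hat a\le\hat n_\gamma$, and

$$
\log|\mathcal G|\le2N_{\rm tot}\log\lceil8\kappa n\Lambda/\gamma\rceil=O\bigl(L^2N_{\rm tot}\log(Wn/\gamma)\bigr).
$$

**(c)** The class has at most $2^{2bN_{\rm tot}}$ members. Let each be its own proxy. ∎

## C Proof of Theorem 3.2

If $M<AK$, take $g_1=1$ and $c=0$. Otherwise put $q=\lfloor(M/(AK))^{1/d}\rfloor$ and split each chart domain into $q^d$ cubes. Their images are $Aq^d$ cells covering $\mathcal M$. Assign each point to the first cell that contains it.

On a cell, write $x=\psi_a(v+u)$, where $v$ is the lower corner of the cube and $u\in[0,1/q]^d$. Taylor's theorem gives coefficients $|b_\alpha|\le B$ with

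$$
\Bigl|f(x)-\sum_{|\alpha|\le s}b_\alpha u^\alpha\Bigr|\le C_{\beta,d}\,Bq^{-\beta}.
$$

Give the cell $K$ experts, indexed by $\alpha$, with gates and constants

$$
g_\alpha=\frac{u^\alpha}{K},\quad c_\alpha=b_0+Kb_\alpha\quad(\alpha\ne0),\qquad
g_0=1-\sum_{\alpha\ne0}g_\alpha,\quad c_0=b_0.
$$

All other gates vanish at points assigned to this cell. The gates are nonnegative, sum to one and do not depend on $f$. The sum $\sum_\alpha g_\alpha c_\alpha$ is exactly the Taylor polynomial.

We have used $AKq^d\le M$ experts, and $q\ge\frac12(M/(AK))^{1/d}$. This proves the first bound. The second follows because $k\le M$ implies $N_{\rm act}\le L_T(\Pi_{\rm attn}+\Pi_{\rm exp})M$. ∎

## D Proof of Lemma 3.8

With the pattern imposed, the forward pass has $O(L)$ stages. Start from the weights, the input entries and the fixed constants. At each stage, every new number is one of the following:

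- a sum of at most $W^2$ products of two earlier numbers;
- the ReLU of an earlier number;
- an entry of the softmax of at most $W$ earlier numbers.

**Size.** An affine layer or a residual addition multiplies any bound $V\ge1$ on its inputs by at most $W^3$. ReLU does not increase the bound. Neither do attention averaging and gating, which form convex combinations. So all hidden states, queries, keys, values, activations and logits are at most $W^{O(L)}$ in absolute value. Attention scores are quadratic in these and enter only through a softmax. Hence every number in the pass is bounded by some $V=W^{O(L)}$.

**Sensitivity.** Suppose two runs differ by at most $\Delta$ in all numbers computed so far. We have $|ab-a'b'|\le2V\Delta$, ReLU is 1-Lipschitz, and the partial derivatives of softmax lie in $[-1,1]$. After the next stage, the runs therefore differ by at most $2W^2V\Delta$. Starting from $\Delta=\|\theta-\theta'\|_\infty$ gives

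$$
\Lambda=(2W^2V)^{O(L)}=W^{O(L^2)}.\qquad∎
$$
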